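# How Much Is a Neighbor Worth? Near-Tight Regret Bounds for Homogeneous Multi-Agent Bandits on Arbitrary Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that face the same $M$ stochastic arms and communicate over a fixed directed graph. On undirected graphs, an agent with $d$ neighbors can divide its gap-dependent regret by $d$. We show that on general directed graphs the right factor is $d^{2/3}$, up to logarithms. A fully decentralized algorithm gives this gain to all agents at once. No algorithm can guarantee more, even with unlimited messages, full knowledge of the graph, and neighbors that disregard their own regret. We then determine, up to logarithmic factors, the best gain of every agent in every directed graph, and which combinations of gains can be attained together. The answer is the value of a packing problem on the graph. For acyclic networks of depth $1,2,3,\dots$, the largest gains are $N^{2/3},N^{6/7},N^{14/15},\dots$.

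## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $M$ arms and competes with the best one. Let $H$ be the sum of the reciprocal gaps of the suboptimal arms. A single learner can attain regret $O(H\log T)$ over $T$ rounds, and in general no better [2, 3].

When learners are linked by a network, one asks by what factor each can reduce this regret. Zhu, Mulle, Smith, Koppel and Liu [1] study the question for fully decentralized algorithms, which use no network-wide information. For undirected graphs, connected or not, they state a bound $O(H\log T/d_i)$ plus a gap-independent constant, where $d_i$ counts the neighbors of agent $i$. For strongly connected directed graphs they obtain only a constant-factor improvement. They leave open how to turn neighbors into lower regret on directed graphs. This leads to the following question:

*On an arbitrary directed graph, by how much can collaboration reduce each agent's gap-dependent regret?*

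We answer it up to logarithmic factors. The factor $d_i$ survives when the agent can send information back to its neighbors, however indirectly. Otherwise it can drop to $d_i^{2/3}$, but no further. Moreover, the best gain depends only on which agents can reach which. The last agent of a directed path hears one other agent and can gain a factor of order $N$. The center of an inward star hears all the others and can gain only $N^{2/3}$.

**Technical Challenges:** An agent that pools data soon knows which arms remain in contention, but over one-way links it cannot tell its suppliers. A lower bound must allow the suppliers to adapt to everything upstream of them, and must control the rare event that a given supplier concentrates on the best arm. An algorithm must make each agent useful to better informed agents downstream without raising its own regret.

**Contributions:** (1) A fully decentralized algorithm gives every agent the gain $\max\{d_i^{2/3},d_i/M\}$ on every directed graph, and the gain $d_i$ on strongly connected ones (Theorem 1). (2) The first guarantee is optimal up to logarithms for every degree and number of arms (Theorem 2). A bound of the form in [1] on general directed graphs would need an additive term $\exp(\Omega(d^{1/3}))$. (3) An explicit graph parameter characterizes the attainable gains on every directed graph (Theorems 3 and 4, Corollary 2). (4) Evaluating it gives a depth hierarchy, and a graph on which no algorithm is near-optimal for all agents (Section 5).

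**Related Work:** On connected undirected graphs a gain of order $N$ is known [4, 5]. Barnea, Lancewicki and Mansour [5] attain it for each agent with an additive term independent of the diameter. The directed-graph results [1, 6] assume strong connectivity. Jung, Kannan and Lutz [7] show that, on a fixed instance, an agent observing a self-reliant learner can have regret bounded in $T$. Our question is how regret scales with the gaps and the graph.

The closest work concerns best-arm identification with few rounds of all-to-all communication. Hillel et al. [8] show that one round gives $N$ agents a speedup of about $\sqrt N$, and Tao, Zhang and Zhou [9] treat several rounds. Karpov and Zhang [10] study total regret in the same round-based model. These results do not cover individual regret over one-way links.

We borrow several ideas. Random subsets of arms, and hard instances that hide two good arms, appear in [8]. Independent multi-level priors and changes of measure for rare events appear in [9]. Our algorithms build on successive elimination [11], with eliminations relayed as in [5].

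## 2 Problem Formulation

The agents are the vertices $[N]$ of a directed graph $\mathbb G$. An arc $(j,i)$ lets $j$ send to $i$. As in [1], the neighbor set $\mathcal N_i$ consists of $i$ and its in-neighbors, and we write $d_i=|\mathcal N_i|$. The *upstream set* $\mathcal P_i$ consists of $i$ and all agents with a directed path to $i$.

There are $M\ge2$ arms. Arm $k$ has a reward distribution on $[0,1]$ with mean $\mu_k$, common to all agents, and all draws are independent. We assume a unique best arm $\star$ and put
$$\Delta_k=\mu_\star-\mu_k,\qquad H=\sum_{k\ne\star}\frac1{\Delta_k}\ \ge M-1.$$
In each round $t=1,\dots,T$, every agent pulls an arm, sees its reward, and sends a message along its outgoing arcs. The horizon $T\ge2$ is known. If $n_{i,k}(t)$ counts the pulls of $k$ by $i$ up to round $t$, the regret of $i$ is
$$R_i(T)=\sum_k\Delta_k\,\mathbf E\,n_{i,k}(T).$$

Informally, an agent has *gain* $x$ if on every instance its regret is at most $(H/x)\,\mathrm{polylog}(MNT)+\mathrm{poly}(M,N)$. Our lower bounds apply to all algorithms, including those with unlimited messages, a shared random seed, and knowledge of $\mathbb G$. Implicit constants are absolute unless stated otherwise.

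## 3 Algorithms

Both algorithms use the following variables. Let $L=3\ln T$.

**Pooled counter and estimate:** Agent $j$ keeps a pool of rewards that includes its own. Let $\tilde n_{j,k}(t)$ and $z_{j,k}(t)$ be the number and the average of its pooled rewards from arm $k$. The confidence radius is $\rho_{j,k}(t)=\sqrt{L/\tilde n_{j,k}(t)}$. For an empty pool, $z=0$ and $\rho=\infty$.

**Active set:** $\mathcal A_j(t)$ is the set of arms that $j$ has not discarded by time $t$.

**Lists:** A list is a pair $(\mathcal S,s)$ of a set of arms and a level $s\ge1$. An arm $k\in\mathcal S\cap\mathcal A_j(t)$ is *ready* if $s\,n_{j,k}(t)\le4\tilde n_{j,k}(t)$. At level $1$ this always holds. Agent $j$ has the full list $([M],1)$ and $K$ further lists $(\mathcal S_{j,m},s_m)$, $m\in[K]$.

### 3.1 Decentralized Subset Elimination

Algorithm 1 is as follows.

**Initialization:** Let $K=\lceil\log_2M\rceil$, $s_m=1$ and $\mathcal A_j(0)=[M]$. Agent $j$ puts each arm in $\mathcal S_{j,m}$ with probability $2^{-m}$, using independent private coins.

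In round $t+1$, agent $j$ takes three steps.

1. **Decision Making:** Odd rounds serve the full list, and even rounds serve the other $K$ lists cyclically. The agent pulls a ready arm of the served list with the smallest $n_{j,k}(t)$. If none is ready, it pulls any active arm, or any arm if none is active.
2. **Transmission:** It sends $\mathcal A_j(t)$ and its own current pull count and reward sum for each arm.
3. **Updating:** It pools the rewards of the agents in $\mathcal N_j$. With the updated $z$ and $\rho$, it sets
$$\mathcal A_j(t+1)=\Big\{k\in\bigcap_{l\in\mathcal N_j}\mathcal A_l(t):\ z_{j,k}+\rho_{j,k}\ge\max_{a\in[M]}(z_{j,a}-\rho_{j,a})\Big\}.\tag{1}$$

No agent needs $N$, an identifier, or the degree of another agent.

**Key Design Ideas:** Suppose $d$ neighbors use lists of density $p$. About $dp$ of them work on each arm, so separating the closest arms costs the listener about $H/(dp)$. Each neighbor must also clear its list of bad arms, which costs the listener about $pH/\sqrt{dp}$. The two costs balance at $p=d^{-1/3}$. Keeping lists of all densities removes the need to know $d$.

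#### 3.1.1 Results

**Theorem 1.** *Let all agents of an arbitrary directed graph run Algorithm 1.*

*(a) Every agent $i$ satisfies*
$$R_i(T)=O\Big(\frac{\min\{M,d_i^{1/3}\}}{d_i}\,H\log T\log M+M\log M+N\Big).$$

*(b) If every agent in $\mathcal N_i$ is reachable from $i$, then $R_i(T)=O(H\log T/d_i+M+N^2)$.*

Part (b) covers strongly connected graphs. It gives the degree dependence sought in [1], with elimination in place of UCB1. Its proof is routine, and we include it for contrast with the next theorem.

**Lower Bound:** The *inward star* on $d$ agents has one arc from each of $d-1$ leaves to a center $i$, so $d_i=d$.

**Theorem 2.** *Let $d,M\ge2$ and $T\ge M^2$. For every algorithm on the inward star, there is a Bernoulli instance with $H\ge\sqrt T$ on which the center satisfies*
$$R_i(T)\ge2^{-12}\,\frac{\min\{M,d^{1/3}\}}{d}\,H.$$

**Corollary 1.** *Fix $\alpha>2/3$ and $\beta,C>0$, and let $M=\lceil d^{1/3}\rceil$. Suppose the center satisfies $R_i(T)\le CH(\ln T)^\beta/d^\alpha+\Gamma_d$ for all horizons and instances. Then $\Gamma_d\ge\exp(c\,d^{(\alpha-2/3)/\beta})$ for large $d$, where $c=c(\alpha,\beta,C)>0$.*

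Indeed, take the largest $T$ with $C(\ln T)^\beta\le2^{-13}d^{\alpha-2/3}$. For large $d$ we have $T\ge M^2$, and Theorem 2 gives $\Gamma_d\ge2^{-13}d^{-2/3}\sqrt T$.

**Remark 1.** Our hard instances depend on $T$. They constrain finite-time bounds that hold for all gaps, such as Theorem 2 of [1]. They do not constrain the limit $T\to\infty$ on a fixed instance, where [7] applies.

### 3.2 Committee Elimination

To go beyond degrees, we assign each arm to a set of agents, called its *committee*. The *load* of $U\subseteq[N]$ on agent $j$ is
$$\ell_j(U)=|U\cap\mathcal P_j|^{-1/2}\ \text{ if }j\in U,\qquad \ell_j(U)=0\ \text{ otherwise}.$$
For nonempty $I\subseteq[N]$, the *committee number* $g(I)$ is the largest integer $x$ for which some random set $U\subseteq[N]$ satisfies
$$|U\cap\mathcal P_i|\ge x\ \text{ a.s. for all }i\in I,\qquad \mathbf E\,\ell_j(U)\le x^{-1/2}\ \text{ for all }j\in[N].\tag{2}$$
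We have $1\le g(I)\le N$, and enlarging $I$ cannot increase $g(I)$. Write $g_i=g(\{i\})$.

Algorithm 2 is given $\mathbb G$ and $I$, and uses shared randomness. With $g=g(I)$, it differs from Algorithm 1 in two ways.

**Initialization:** Draw independent committees $U_1,\dots,U_M$ from a distribution satisfying (2) with $x=g$. Let $K=1+\lfloor\log_2g\rfloor$, $s_m=2^{m-1}$, and
$$\mathcal S_{j,m}=\{k:\ j\in U_k,\ \ s_m\le\min\{g,|U_k\cap\mathcal P_j|\}<2s_m\}.$$

**Transmission and pooling:** Agents also forward the latest counts and sums they know of every other agent. Each agent pools all rewards that have reached it.

#### 3.2.1 Results

**Theorem 3.** *Under Algorithm 2, every $i\in I$ satisfies*
$$R_i(T)=O\Big(\frac{H\log T\,\log^2(2N)}{g(I)}+M\log(2N)+N^2\Big).$$
*Every agent in the graph also satisfies $R_j(T)=O(H\log T+N)$.*

**Theorem 4.** *Let $\mathbb G$ be any directed graph, let $I\neq\emptyset$, and put $J=\lceil24\ln(2|I|)\rceil$. Suppose $M\ge6000\,g(I)J$ and $T\ge M^2$. For every algorithm, there are an agent $i\in I$ and a Bernoulli instance with $H\ge\sqrt T$ such that*
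$$R_i(T)=\Omega\Big(\frac{H}{g(I)\,J\log^3M}\Big).$$

**Remark 2.** Since $H\ge\sqrt T$, polynomial additive terms are negligible on these instances once $T$ is a large enough polynomial in $M$ and $N$. Thus $g_i$ is the best gain of agent $i$, up to logarithms, when the number of arms is unrestricted. With few arms the gain can be larger, as Theorem 1 shows.

**Corollary 2.** *Given targets $x_1,\dots,x_N\in[1,N]$, let*
$$\gamma=\min_i\ g(\{l:x_l\ge x_i\})/x_i.$$
*Some algorithm gives every agent $i$ regret*
$$O\Big(\frac{H\log T\log^3(2N)}{\gamma x_i}+M\log^2(2N)+N^2\Big).$$
*Conversely, there is $M=O(N\log 2N)$ such that, for every $T\ge M^2$ and every algorithm, some agent $i$ has regret $\Omega\big(H/(\gamma x_i\log^4(2N))\big)$ on an instance with $H\ge\sqrt T$.*

**Proof Sketch of Theorems 3 and 4:** A committee member with $s$ members upstream sees about $s$ samples for each of its own. It can therefore carry $\sqrt s$ times as many arms, which is the allowance in (2). Conversely, we observe how an arbitrary algorithm distributes its pulls of the best arm among the agents. A change of measure shows that this distribution obeys a fractional version of (2), and we round it to a committee.

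## 4 Analysis

In the upper bounds we assume $T\ge\max\{M,N\}$, since otherwise $R_i(T)\le M+N$. Claims about times after $T$ are understood to be void.

### Preliminary results:

Let $\mathcal G$ be the event that $|z_{j,k}(t)-\mu_k|\le\rho_{j,k}(t)$ for all $j,k$ and $t\le T$.

**Lemma 1.** *For both algorithms, $\mathbf P(\mathcal G^c)\le2/T$. On $\mathcal G$, no agent discards $\star$, and for every $k\in\mathcal A_j(t)$ and every arm $a$,*
$$\mu_a-\mu_k\le4\sqrt{L/\min\{\tilde n_{j,a}(t),\tilde n_{j,k}(t)\}}.\tag{3}$$

**Proof of Lemma 1:** Fix $j,k,t$. The pool draws on a deterministic set of (agent, round) pairs. List these chronologically. Whether a pair pulls $k$ is decided before its reward is drawn, so the pooled rewards form an initial segment of an i.i.d. sequence, of length at most $NT$. For each fixed length, Hoeffding's inequality bounds the failure probability by $2e^{-2L}=2T^{-6}$. There are at most $N^2MT^2\le T^5$ choices of $j,k,t$ and the length. The other claims follow from (1), by induction on $t$ for the claim about $\star$. ∎

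Thus $\mathcal G^c$ contributes at most $2$ to any regret. Note also that discards travel one arc per round. They reach all downstream agents within $N$ rounds, as do rewards under Algorithm 2.

### Exploration progress:

For an integer $n\ge1$, define
$$W(\mathcal S,s,n)=\sum_{k\in\mathcal S}\min\Big\{n,\ 1+\Big\lfloor\frac{256L}{s\Delta_k^2}\Big\rfloor\Big\},$$
where the term of $\star$ is $n$.

**Lemma 2.** *Suppose agent $j$ serves $(\mathcal S,s)$ at least once in any $P$ consecutive rounds. Let $a\in\mathcal S$ satisfy $s(n-1)\Delta_a^2\le64L$. Suppose that $s=1$ or $s(n-1)\le4\tilde n_{j,a}(t)$. On $\mathcal G$, by time $t+P\,W(\mathcal S,s,n)$, agent $j$ has discarded $a$ or pulled it at least $n$ times.*

**Proof of Lemma 2:** Suppose not. Then $a$ is ready throughout this interval. Each service therefore pulls a ready arm $k$ whose previous count $v$ is at most that of $a$. In particular, $v\le n-1$, and both pooled counts are at least $sv/4$.

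We claim that $sv\Delta_k^2\le256L$. If $\Delta_k\le2\Delta_a$, this follows from the hypothesis on $a$. Otherwise (3) gives $\Delta_k/2\le\mu_a-\mu_k\le8\sqrt{L/(sv)}$, which is the claim.

So these services pull each arm at most as often as its term in $W$. The term of $a$ is $n$, and $a$ is pulled fewer than $n$ times. There are thus fewer than $W(\mathcal S,s,n)$ services in the interval, a contradiction. ∎

### Preparation for bounding the regret:

Fix a real $q\ge1$. For $h\ge0$ let $n_h=4^h$ and $\epsilon_h=4\sqrt{L/(qn_h)}$. For $a\ne\star$, let $h(a)$ be the least $h$ with $\epsilon_h<\Delta_a$. Put $h(\star)=\max_{a\ne\star}h(a)$. If $1\le h\le h(a)$, then $\Delta_a\le\epsilon_{h-1}=2\epsilon_h$. Hence, for every arm $a$,
$$q(n_h-1)\Delta_a^2\le64L\qquad\text{for }0\le h\le h(a).\tag{4}$$
By (3), on $\mathcal G$ and for $a\ne\star$,
$$\min\{\tilde n_{i,a}(t),\tilde n_{i,\star}(t)\}\ge qn_{h(a)}\ \Longrightarrow\ a\notin\mathcal A_i(t).\tag{5}$$
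Given positive integers $\tau_h$, put $t_h=\tau_0+\dots+\tau_h$ and $t_{-1}=0$. Below, $\sum_h$ runs over $1\le h\le h(\star)$.

**Lemma 3.** *On $\mathcal G$, if agent $i$ discards each $a\neq\star$ by time $t_{h(a)}$, then*
$$\sum_k\Delta_kn_{i,k}(T)\le\tau_0+2\sum_h\epsilon_h\tau_h.\tag{6}$$
*Moreover, for $a\ne\star$ and $1\le s\le q$,*
$$\sum_{h=1}^{h(a)}\epsilon_hn_h\le\frac{64L}{q\Delta_a},\qquad\sum_h\epsilon_hn_h\le\frac{64LH}q,\qquad N\sum_h\epsilon_h\le2N^2+\frac{2L}q,\tag{7}$$
$$\sum_h\epsilon_hW([M],s,n_h)=O\Big(\frac{LH}{\sqrt{qs}}+M\Big).\tag{8}$$

**Proof of Lemma 3:** For $h\ge1$, all arms active after time $t_{h-1}$ have gaps at most $2\epsilon_h$. After $t_{h(\star)}$ only $\star$ is active. This gives (6).

The terms $\epsilon_hn_h=16L/(q\epsilon_h)$ double with $h$, and $\epsilon_{h(a)}\ge\Delta_a/2$ when $h(a)\ge1$. This gives the first two bounds in (7). The third follows from $\sum_h\epsilon_h\le4\sqrt{L/q}$ and the AM–GM inequality.

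In (8), the contribution of $\star$ is covered by (7). For $k\ne\star$, put $b=256L/(s\Delta_k^2)$. Splitting at $2^h=\sqrt b$ gives
$$\sum_h\epsilon_h\min\{n_h,b\}=4\sqrt{L/q}\,\sum_h\min\{2^h,b2^{-h}\}\le\frac{256L}{\sqrt{qs}\,\Delta_k}.$$
The summands $1$ in $W$ add at most $4M\sqrt{L/q}\le4M+8LH/q$, because $M\le2H$. ∎

**Lemma 4.** *Under either algorithm, on $\mathcal G$, every agent $j$ has $\sum_k\Delta_kn_{j,k}(T)=O(LH)$.*

**Proof of Lemma 4:** Take $q=1$ and $\tau_h=2W([M],1,n_h)$. For $a\ne\star$, apply Lemma 2 to the full list with $t=0$ and $n=n_{h(a)}$, once for $a$ and once for $\star$. By (4) and (5), $a$ is discarded by time $\tau_{h(a)}$. Now use (6) and (8). ∎

### Preparation for the lower bounds:

Write $\mathrm{kl}$ for the Bernoulli divergence. We use the standard inequalities
$$(\sqrt p-\sqrt{p'})^2\le\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')},\qquad\mathrm{kl}(\tfrac12,\tfrac12\pm\delta)\le4\delta^2\quad(0\le\delta\le\tfrac14).$$
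We also use two facts from [12]. The divergence between the laws of a history under two instances is the sum, over arms, of the expected pull count under the first instance times the divergence of that arm. It is at least $\mathrm{kl}(\mathbf Ev,\mathbf E'v)$ for any $[0,1]$-valued function $v$ of the history.

Now take the setting of Theorem 4 and fix an algorithm. Put
$$g=g(I),\qquad\Lambda=\ln M,\qquad y=6000\,gJ\Lambda,\qquad\Delta=(128\,yT\Lambda)^{-1/2}.$$
Then $y\le M\Lambda$ and $M\Delta\le1/4$. Give each arm an independent uniform *rank* $r\in\{0,\dots,M-1\}$ and Bernoulli rewards of mean $\frac12-r\Delta$. Ties will be removed later by conditioning.

Mark a uniformly random arm $a$, independently of everything else. Let $\mathbf P_r$ and $\mathbf E_r$ denote conditioning on $a$ having rank $r$. Define
$$w_j=n_{j,a}(T)/T,\qquad S_j=\sum_{l\in\mathcal P_j}w_l.$$
The mark is independent of the run, so $\mathbf Ew_j=1/M$. Equivalently,
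$$\sum_{r=0}^{M-1}\mathbf E_rw_j=1.\tag{9}$$

**Lemma 5.** *For every agent $j$ and integer $1\le k\le M$, with the convention $0/0=0$,*
$$\mathbf E_0\big[w_j\mathbf 1(S_j\le y/k^2)\big]\le\frac4k,\qquad\mathbf E_0\frac{w_j}{\sqrt{S_j}}\le\frac{10\Lambda}{\sqrt y}.$$

**Proof of Lemma 5:** No arc enters $\mathcal P_j$ from outside, so these agents can be simulated on their own. Supply their pulls of $a$, ordered by round and then by agent, from one i.i.d. sequence $X_1,X_2,\dots$.

Let $f=w_j\mathbf 1(S_j\le y/k^2)$ and $\nu=\lfloor Ty/k^2\rfloor$. If the simulation requests $X_{\nu+1}$, then $f=0$. Thus $f$ is a function of $X_1,\dots,X_\nu$ and of independent data with the same law under every $\mathbf P_r$. These data are the seed, the mark, and the ranks and rewards of the other arms.

Fix $0\le r<k$ and put $\delta=r\Delta$, so that $\nu\delta^2\le1/(128\Lambda)$. Let $Z$ be the log-likelihood ratio of $\mathbf P_0$ to $\mathbf P_r$ on $X_1,\dots,X_\nu$. Under $\mathbf P_0$ it is a sum of $\nu$ independent terms, each equally likely to be $-\ln(1-2\delta)$ or $-\ln(1+2\delta)$. Each term has mean at most $4\delta^2$ and range at most $8\delta$. Hence $\mathbf E_0Z\le1/2$, and Hoeffding's inequality gives
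$$\mathbf P_0(Z>1)\le\exp\big(-1/(128\nu\delta^2)\big)\le1/M.$$
(If $\nu\delta=0$, then $Z=0$.) Since $0\le f\le w_j\le1$, it follows that $\mathbf E_0f\le e\,\mathbf E_rw_j+1/M$. Averaging over $0\le r<k$ and using (9) gives $\mathbf E_0f\le e/k+1/M\le4/k$.

For the second bound, let $V=\sqrt{y/S_j}$ where $w_j>0$. If $V\le M$, then $V\le1+\sum_{k=1}^M\mathbf 1(S_j\le y/k^2)$. If $V>M$, then $w_jV\le S_jV=y/V\le\Lambda$. Therefore
$$\mathbf E_0[w_jV]\le1+4(1+\Lambda)+\Lambda\le10\Lambda.\qquad∎$$

**Lemma 6.** *Some $i\in I$ has $\mathbf E_0w_i\le1/6$.*

**Proof of Lemma 6:** Suppose not. We construct a random set satisfying (2) with $x=2g$.

Let $p=8\cdot48^2g/y$, which is at most $1$ because $J\ge17$. Draw $w$ under $\mathbf P_0$. Given $w$, put each agent $j$ in $U$ independently with probability $pw_j$.

Fix $i\in I$. Lemma 5 with $k=48$ gives $\mathbf P_0(S_i>y/48^2)\ge\frac16-\frac1{12}=\frac1{12}$. On this event, $|U\cap\mathcal P_i|$ has conditional mean above $8g$ and variance at most its mean. By Chebyshev's inequality it exceeds half its mean with conditional probability at least $1/2$. Hence
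$$\mathbf P(|U\cap\mathcal P_i|\ge2g)\ge1/24.\tag{10}$$

Next fix $j$. Given $w$, the variable $Q=|(U\cap\mathcal P_j)\setminus\{j\}|$ is a sum of independent Bernoulli variables with mean $\eta=p(S_j-w_j)$, independent of whether $j\in U$. We have
$$\mathbf E\Big[\frac1{1+Q}\,\Big|\,w\Big]=\int_0^1\mathbf E[(1-u)^Q\mid w]\,du\le\int_0^1e^{-\eta u}du\le\frac2{1+\eta}\le\frac2{pS_j}.$$
Jensen's inequality and Lemma 5 now give
$$\mathbf E\,\ell_j(U)\le\sqrt{2p}\ \mathbf E_0\frac{w_j}{\sqrt{S_j}}\le\frac{1920\,\Lambda\sqrt g}{y}=\frac{0.32}{J\sqrt g}.$$

Let $U'$ be the union of $J$ independent copies of $U$, each with its own $w$. The load of a union is at most the sum of the loads, so $\mathbf E\,\ell_j(U')\le0.32/\sqrt g$. By (10), with probability at least $1-|I|e^{-J/24}\ge1/2$ we have $|U'\cap\mathcal P_i|\ge2g$ for all $i\in I$. Conditioned on this event, all expected loads are at most $0.64/\sqrt g<(2g)^{-1/2}$. This contradicts the maximality of $g$. ∎

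We now prove the theorems in order.

**Proof of Theorem 1:** Write $d=d_i$ and $\kappa=\min\{M,d^{1/3}\}$.

**Part (a):** Let $m=\max\{1,\lceil\log_2\kappa\rceil\}\le K$, $p=2^{-m}$ and $q=dp/4$. Then $1/(2\kappa)\le p\le1/\kappa$ and $q\ge d/(8\kappa)\ge d^{2/3}/8$.

If $q<4\ln(2Md)$, then $q<4\ln(2M)+6\ln(8q)$. So $d/\kappa=O(\log M)$, and Lemma 4 already gives the claim. Assume from now on that $q\ge4\ln(2Md)$.

Write $W_h=W([M],1,n_h)$. Call $j\in\mathcal N_i$ *useful for* $(b,h)$ if
$$b\in\mathcal S_{j,m}\qquad\text{and}\qquad W(\mathcal S_{j,m},1,n_h)\le n_h+2pW_h.$$
By Markov's inequality, applied to the arms other than $b$, this has probability at least $p/2$. The events are independent over $j$, and their expected number is at least $2q$. By the Chernoff bound, fewer than $q$ neighbors are useful with probability at most $e^{-q/4}\le1/(2Md)$.

Thus, except with probability $1/d$, each pair $(a,h(a))$ and $(\star,h(a))$ with $a\ne\star$ has at least $q$ useful neighbors. By Lemma 4, the exceptional event contributes $O(LH/d)$ on $\mathcal G$.

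Outside it, and on $\mathcal G$, take $\tau_h=1+2K\lfloor n_h+2pW_h\rfloor$. By Lemma 2 and (4), at time $\tau_{h(a)}-1$ each useful neighbor for these two pairs has discarded its arm or pulled it $n_{h(a)}$ times. By (1) or (5), agent $i$ has discarded $a$ by time $\tau_{h(a)}$. So (6) and (7) bound its regret by
$$O\Big(KM+\frac{KLH}q+Kp\sum_h\epsilon_hW_h\Big).$$
If $\kappa=M$, then $pW_h\le n_h$, and the last term is $O(KLH/q)$. If $\kappa=d^{1/3}$, then $p/\sqrt q=2\sqrt{p/d}\le2\kappa/d$, and (8) bounds the last term by $O(KLH\kappa/d+KM)$. Since $1/q\le8\kappa/d$, part (a) follows.

**Part (b):** Take $q=d$, $\mathcal B_h=\{a:h(a)\ge h\}$ and $\tau_h=2n_h|\mathcal B_h|+N+1$. We show by induction on $h\le h(\star)$ that, on $\mathcal G$, all agents of $\mathcal N_i$ discard each $a\ne\star$ by time $t_{h(a)}$.

At time $t_{h-1}$ their active sets lie in $\mathcal B_h$. The full list always pulls a least-pulled active arm. So after $2n_h|\mathcal B_h|$ more rounds, each neighbor has at least $n_h$ pulls of each of its remaining arms. One round later, by (1) or (5), agent $i$ has discarded every $a\ne\star$ with $h(a)=h$. Within $N$ more rounds these discards reach all of $\mathcal N_i$, completing the induction.

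By (7), $\sum_h\epsilon_hn_h|\mathcal B_h|\le128LH/d$. The claim follows from (6) and (7). ∎

**Proof of Theorem 2:** Let $\kappa=\min\{M,d^{1/3}\}$ and $m=\max\{2,\lfloor\kappa\rfloor\}$. Then $\kappa/2\le m\le\min\{M,d\}$ and $m^3\le4d$. In this proof, put
$$\delta=\frac1{8\sqrt T},\qquad\Delta=\frac\delta2\sqrt{\frac md}.$$
In the reference instance $\mathbf P_\circ$, arms $1,\dots,m$ have mean $1/2$ and the others have mean $0$. For distinct $a,b\in[m]$, the instance $\mathbf P_{ab}$ raises $\mu_a$ to $\frac12+\delta$ and $\mu_b$ to $\frac12+\delta-\Delta$. It satisfies
$$\sqrt T\le\frac1\Delta\le H\le\frac1\Delta+\frac m\delta+2M\le\frac3\Delta.$$

Fix a leaf $j$ and let $v=(n_{j,a}(T)+n_{j,b}(T))/T$. The leaf sees only the seed and its own rewards, so
$$\big(\sqrt{\mathbf E_{ab}v}-\sqrt{\mathbf E_\circ v}\big)^2\le\mathrm{kl}(\mathbf E_\circ v,\mathbf E_{ab}v)\le4\delta^2T\,\mathbf E_\circ v=\tfrac1{16}\mathbf E_\circ v.$$
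Thus $\mathbf E_{ab}v\le2\mathbf E_\circ v$. The average of $\mathbf E_\circ v$ over pairs $(a,b)$ is at most $2/m$. Averaged over pairs, the expected number of pulls of $a$ and $b$ by the whole network under $\mathbf P_{ab}$ is therefore at most $T(1+4d/m)\le5Td/m$.

Each such pull contributes at most $5\Delta^2$ to $\mathrm{KL}(\mathbf P_{ab}\|\mathbf P_{ba})$, since both means lie in $[1/2,5/8]$. Hence some pair has
$$\mathrm{KL}(\mathbf P_{ab}\|\mathbf P_{ba})\le25\Delta^2Td/m=25/256<1/8.$$
By Pinsker's inequality, the two laws are within $1/4$ in total variation.

Let $u=n_{i,a}(T)/T$. The center's regrets on the two instances sum to at least $T\Delta(1-\mathbf E_{ab}u+\mathbf E_{ba}u)\ge3T\Delta/4$. On one of them,
$$\frac{R_i(T)}H\ge\frac{T\Delta^2}8=\frac m{2^{11}d}\ge\frac\kappa{2^{12}d}.\qquad∎$$

**Proof of Theorem 3:** The last assertion follows from Lemmas 1 and 4. For the first, take $q=g$ and
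$$Y_h=\max_{j,m}W(\mathcal S_{j,m},s_m,n_h),\qquad\tau_h=2KY_h+N.$$

**Part I:** We claim that on $\mathcal G$, for every arm $b$, agent $j$ and $0\le h\le h(b)$,
$$b\notin\mathcal A_j(t_h)\qquad\text{or}\qquad\tilde n_{j,b}(t_h)\ge n_h|U_b\cap\mathcal P_j|.\tag{11}$$
We use induction on $h$. Each $l\in U_b$ has $b$ on a list of level $s\le\min\{g,|U_b\cap\mathcal P_l|\}$. Suppose $b\in\mathcal A_l(t_{h-1})$. Then $s(n_h-1)\le4\tilde n_{l,b}(t_{h-1})$, trivially for $h=0$ and by induction otherwise. Also $s(n_h-1)\Delta_b^2\le64L$ by (4).

By Lemma 2, every $l\in U_b$ has discarded $b$ or pulled it $n_h$ times by time $t_{h-1}+2KY_h$. Within $N$ more rounds, these discards and rewards reach all downstream agents. This proves (11).

For $i\in I$ we have $|U_b\cap\mathcal P_i|\ge g$ for all $b$. By (11) and (5), agent $i$ discards each $a\ne\star$ by time $t_{h(a)}$. Hence (6) applies.

**Part II:** It remains to bound $\mathbf EY_h$. Arms enter $\mathcal S_{j,m}$ independently, each with probability at most $\sqrt{2s_m/g}$. This is trivial if $2s_m>g$. Otherwise $k\in\mathcal S_{j,m}$ implies $\ell_j(U_k)\ge(2s_m)^{-1/2}$, and the bound follows from (2) and Markov's inequality.

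A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbf Ee^X\le e^{2\mathbf EX}$. Apply this to the $NK$ variables $W(\mathcal S_{j,m},s_m,n_h)/n_h$, and use $\mathbf E\max X\le\ln\sum\mathbf Ee^X$. This gives
$$\mathbf EY_h\le n_h\ln(NK)+2\sum_{m=1}^K\sqrt{2s_m/g}\ W([M],s_m,n_h).$$
We have $K=O(\log2N)$ and $\sum_m\sqrt{s_m/g}=O(1)$. By (7) and (8),
$$\sum_h\epsilon_h\mathbf EY_h=O\big(LH\log(2N)/g+M\big).$$
Finally, $\tau_0\le2KM+N$. Taking expectations in (6) and using the last bound of (7) completes the proof. ∎

**Proof of Theorem 4:** Return to the prior used in Lemmas 5 and 6, and take $i$ from Lemma 6. Let $D$ be the event that all unmarked arms have positive rank. Then $\mathbf P_0(D)=(1-1/M)^{M-1}>1/3$, so $\mathbf E_0[w_i\mid D]\le1/2$.

Under $\mathbf P_0(\cdot\mid D)$ the marked arm is the unique best arm, and the other gaps are uniform on $\{\Delta,2\Delta,\dots,(M-1)\Delta\}$. Every such instance has $H\ge1/\Delta\ge\sqrt T$. Over these instances, the average of $R_i(T)$ is at least $T\Delta/2$, while the average of $H$ is $\sum_{r=1}^{M-1}1/(r\Delta)\le2\Lambda/\Delta$. Some instance therefore has
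$$\frac{R_i(T)}H\ge\frac{T\Delta^2}{4\Lambda}=\frac1{512\cdot6000\,gJ\Lambda^3}.\qquad∎$$

**Proof of Corollary 2:** Group the agents by $\lfloor\log_2x_i\rfloor$. Applying the definition of $\gamma$ to the smallest target in a group $I$ shows that $g(I)\ge\gamma x_i/2$ for all $i\in I$. Give every agent the lists of Algorithm 2 for all groups, and cycle through them in even rounds. The proof of Theorem 3 applies to each group, with the service period $2K$ replaced by $O(\log^2(2N))$.

For the converse, let $i_0$ attain the minimum defining $\gamma$, and put $I=\{l:x_l\ge x_{i_0}\}$. Then $g(I)\le\gamma x_i$ for all $i\in I$. Apply Theorem 4 with $M=6000\,g(I)J$. ∎

## 5 Examples

We evaluate the committee number on four families. Theorems 3 and 4 turn each estimate into a regret bound.

**General graphs:** A uniformly random subset of $\mathcal P_i$ of size $x=\lfloor|\mathcal P_i|^{2/3}\rfloor$ has expected loads at most $x/|\mathcal P_i|\le x^{-1/2}$. Hence
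$$\lfloor|\mathcal P_i|^{2/3}\rfloor\le g_i\le|\mathcal P_i|.$$
If $\mathbb G$ is strongly connected, $U=[N]$ gives $g([N])=N$.

**Directed paths:** Let $i$ be the last agent of a path with $N\ge3$, and let $x=\lfloor N/3\rfloor$. Take a uniformly random block of $x$ consecutive agents. There are at least $2x$ blocks, so each expected load is at most $\frac1{2x}\sum_{s=1}^xs^{-1/2}\le x^{-1/2}$. Thus $g_i\ge\lfloor N/3\rfloor$.

**Bounded depth:** For $r\ge1$, let $\alpha_r=1-1/(2^{r+1}-1)$.

**Proposition 1.** *If $\mathbb G$ is acyclic and its paths have at most $r$ arcs, then $g_i\le(2N)^{\alpha_r}$ for all $i$. For every integer $n\ge1$, some such graph with $N=rn+1$ has an agent with $g_i\ge\lfloor n^{\alpha_r}\rfloor$.*

**Proof of Proposition 1:** Let $x=g_i$ and $B=N/\sqrt x\ge1$. By (2), some committee $U$ has $|U\cap\mathcal P_i|\ge x$ and total load at most $B$. Let $u_h$ count its members at which no path of $h$ arcs ends, with $u_0=0$. Each such member has load at least $(1+u_{h-1})^{-1/2}$, so $1+u_h\le2B\sqrt{1+u_{h-1}}$. All members of $U\cap\mathcal P_i$ other than $i$ are counted by $u_r$. Hence
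$$x\le1+u_r\le(2N/\sqrt x)^{2-2^{1-r}},$$
which rearranges to $x\le(2N)^{\alpha_r}$.

For the construction, take $r$ layers of $n$ agents, with all arcs from each layer to the next and from the last layer to one further agent $i$. Put $B=n^{1-\alpha_r/2}$ and $u_0=0$. Choose $u_h=\lfloor B^{2-2^{1-h}}\rfloor$ agents uniformly from layer $h$. Then $u_r=\lfloor n^{\alpha_r}\rfloor$, and each expected load in layer $h$ is at most $u_h/(n\sqrt{1+u_{h-1}})\le B/n=n^{-\alpha_r/2}$. ∎

**Conflicting listeners:** Agents can need incompatible committees.

**Proposition 2.** *For every prime $b$, there is a graph with $N=O(b^{14})$ and a set $I$ such that $g_i\ge b^6$ for all $i\in I$, but $g(I)=O(b^{6-1/7})$.*

**Proof of Proposition 2:** Take one source for each point of $\mathbb F_b^7$. For each nonzero linear functional $\phi$ and each $c\in\mathbb F_b$, add $b^6$ relays that hear all sources in $\phi^{-1}(c)$. Add a sink $i_\phi$ that hears all $b^7$ relays of $\phi$. Let $I$ be the set of sinks.

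For a single $\phi$, choose $c$ uniformly. Take all relays of $(\phi,c)$ and $b^4$ uniformly chosen sources in $\phi^{-1}(c)$. All expected loads are at most $b^{-3}$, so $g_{i_\phi}\ge b^6$.

Now let $x=g(I)\le3b^7$ and $B=b^7/\sqrt x\ge b$. For a committee, let $u$ be its number of sources and $Z_\phi$ its total load on the relays of $\phi$. By (2), some committee has $u+\mathrm{avg}_\phi Z_\phi\le2B$ and at least $x$ members upstream of every sink.

Two distinct points agree under at most a $1/b$ fraction of the functionals. So if $u_{\phi,c}$ counts the committee's sources in $\phi^{-1}(c)$, then
$$\mathrm{avg}_\phi\sum_cu_{\phi,c}^2\le u+u^2/b\le6B^2/b.$$
For at least half of the $\phi$, therefore, $1+\max_cu_{\phi,c}\le5B/\sqrt b$. One of these has $Z_\phi\le4B$, so the committee contains at most $4B(5B/\sqrt b)^{1/2}$ of its relays. Counting sources, relays and the sink gives
$$x\le2B+4B(5B/\sqrt b)^{1/2}+1=O(B^{3/2}b^{-1/4}).$$
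Substituting $B=b^7/\sqrt x$ gives $x=O(b^{41/7})$. ∎

**Observations:** In-degree does not order agents by their best regret, since the end of a path beats the center of a star by a factor of about $N^{1/3}$. Each additional layer of an acyclic network strictly raises the optimal exponent. By Proposition 2, on some graphs every algorithm leaves some agent polynomially far from its own best guarantee, although all agents face the same arms.

## 6 Conclusion

The $1/d_i$ regret scaling of [1] extends to strongly connected directed graphs but not to all directed graphs, where the best degree-based scaling is $d_i^{-2/3}$ up to logarithms. On any given graph, the committee number determines the attainable gains to the same accuracy. We have not determined the exact logarithmic factors or treated tied best arms. Algorithm 2 uses the graph and shared randomness, and it is open whether its gains can be attained without them.
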